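# Saturated transformation models that extend additive parallel trends are identified under every visit schedule if and only if they are triangular

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel trends g-formula identifies the mean outcome under a sustained intervention when time shifts the outcomes of comparable groups by the same amount. Nonlinear difference-in-differences models replace the common shift by a common transformation from a prespecified class. We determine which classes can be used for an outcome in $\mathbb R^d$. We consider any class of homeomorphisms that contains the shifts and is saturated, meaning that its smooth members can produce and undo all small, smooth, compactly supported changes in a normal density. Such a class identifies the intervention-specific mean, for all outcome distributions and all visit schedules, if and only if its members are increasing and triangular in one common linear coordinate system. In that case, under positivity and sequential exchangeability for the measured covariates, a g-formula identifies the whole counterfactual distribution. If the class is also unaffected by the units of measurement, only $d!$ identifying formulas are possible, one for each ordering of the outcomes. For smooth classes that contain the linearizations of their members, identification in normal panels already forces triangularity.

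## 1 Introduction

Studies of sustained interventions usually follow several outcomes at once, such as infections and deaths, or a panel of biomarkers. The unmeasured characteristics that lead a unit to abandon a treatment plan may affect all of them, and their joint evolution need not be additive on any known scale.

Renson et al. (2022) showed that a version of the g-formula (Robins, 1986) identifies intervention-specific means under parallel trends. Shahn et al. (2022) and Dukes et al. (2026) develop related methods for heterogeneous effects. These approaches assume additive trends, and that assumption depends on the outcome scale (Roth and Sant'Anna, 2023). For a scalar outcome, the changes-in-changes model of Athey and Imbens (2006) avoids the choice of scale by replacing the common shift with a common increasing transformation.

For vector outcomes there is no agreed replacement for "increasing." Torous et al. (2021) use gradients of convex functions in a two-period design. Another candidate is the class of increasing triangular maps (Rosenblatt, 1952; Knothe, 1957; Bogachev et al., 2005). Triangular maps are known to yield identified models (Xi and Bloem-Reddy, 2023). They are also closed under composition, which gradient maps are not (Dance and Bloem-Reddy, 2025; De Lara and Ganassali, 2025; see also Braun et al., 2026). Their drawback is that the analyst must order the outcomes, and the answer depends on the order. Comparing particular constructions leaves open whether some other class has the same advantages without an ordering.

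This paper shows that there is no such class among the saturated transformation models that contain the additive model. If one of these models is identified for all outcome distributions and all visit schedules, then it is triangular after a linear change of coordinates. No order, monotonicity or group structure is assumed. We know of no earlier converse of this kind.

Section 2 describes the data and an example. Section 3 gives a g-formula for triangular trends, and Section 4 states the characterization. Section 5 treats units of measurement, a single missed visit, and the role of the assumptions. Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminaries

### 2.1 Data

At times $t=0,\dots,\tau$, a unit has Euclidean covariates $W_t$, then a discrete treatment $A_t$, then an outcome $Y_t\in\mathbb R^d$. Overbars denote histories. The plan of interest is $\bar a^*$, with potential covariates $W_t(\bar a^*)$ and potential outcomes $Y_t(\bar a^*)$. The targets are the distribution of $Y_t(\bar a^*)$ and its mean $\mu_t$.

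We use the staggered discontinuation design of Renson et al. (2022), in which $A_0=a_0^*$ for everyone. Let $T$ be the first time with $A_t\ne a_t^*$, and let $T=\infty$ if there is none. Treatments and covariates are always recorded. Outcomes are recorded on a *visit schedule* $\mathcal T\subseteq\{0,\dots,\tau\}$ that contains $0$.

Throughout, "smooth" means $C^\infty$, $Dg$ is the Jacobian of $g$, and $g_\#P$ is the distribution of $g(X)$ when $X\sim P$. If $g_\#P=Q$, we say that $g$ *carries* $P$ to $Q$.

### 2.2 Motivating example

In a study of stay-at-home orders, let $Y_t$ contain a region's log infection and death rates. Suppose that, under continued orders, each week transforms the distribution of $Y_t$ by the gradient of a convex function, and that this map is the same for regions that keep and lift their orders. With weekly data and absolutely continuous outcomes, the continuing regions determine each map (McCann, 1995).

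Now suppose that outcomes are recorded only in weeks 0 and 2. The matrices
$$
M_1=\begin{pmatrix}1&0\\0&6\end{pmatrix},\qquad
M_2=\begin{pmatrix}6&1\\1&1\end{pmatrix},\qquad
M_3=\frac1{13}\begin{pmatrix}102&42\\42&67\end{pmatrix}
$$
are positive definite, so each defines an admissible weekly trend. They satisfy $(M_2M_1)(M_2M_1)^\top=M_3M_3^\top$.

If continuing regions start at $N(0,I)$, then the trend "$M_1$, then $M_2$" and the trend "no change, then $M_3$" give them the same distribution in week 2. For discontinuing regions with baseline mean $(1,0)$, the two counterfactual means are $(6,1)$ and about $(7.8,3.2)$. Thus one missed visit destroys identification. Additive trends do not have this defect, because two shifts compose to a shift.

## 3 Identification

Let $\mathcal G$ be a set of homeomorphisms of $\mathbb R^d$, called the *trend class*. Consider the following assumptions.

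**Assumption 1** (Consistency). If $T\ge t$ then $W_t=W_t(\bar a^*)$. If $T>t$ then $Y_t=Y_t(\bar a^*)$.

**Assumption 2** (Positivity). For $t\ge1$, $\pi_t\equiv\Pr(A_t=a_t^*\mid Y_0,\bar W_t,T\ge t)>0$ almost surely on $\{T\ge t\}$.

**Assumption 3** (Exchangeability for covariates). For $t\ge1$, $\bar W_\tau(\bar a^*)$ is independent of $A_t$ given $Y_0$, $\bar W_t$ and $T\ge t$.

Assumption 3 concerns only the covariates, which may respond to past treatment and influence later treatment. The outcomes may be confounded.

**Assumption 4** ($\mathcal G$-parallel trends). For $t\ge1$ there is a jointly measurable $g_t(y;\bar w_t)$, with $g_t(\cdot\,;\bar w_t)\in\mathcal G$, such that
$$
Y_t(\bar a^*)\quad\text{and}\quad g_t\{Y_{t-1}(\bar a^*);\bar W_t(\bar a^*)\}
$$
have the same conditional distribution given $\bar W_\tau(\bar a^*)$ and $T$.

In words, among units with the same covariate path, time transforms the outcome distribution of every discontinuation cohort in the same way.

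For example, suppose that $Y_t(\bar a^*)=g_t\circ\dots\circ g_1\{e(U,W_0,\varepsilon_t)\}$ for some function $e$. Here $U$ is unmeasured, and the $\varepsilon_t$ are identically distributed. Suppose also that treatment depends on $U$ and on the treatment and covariate history, and that covariates depend on that history alone, with all noise terms independent of each other and of $(U,W_0)$. Then Assumptions 3 and 4 hold. The simulation model of Renson et al. (2022) is of this form, with $d=1$ and each $g_t$ a shift.

We say that $\mathcal G$ *identifies* a target if any two models satisfying Assumptions 1–4 with the same observed distribution agree on that target. For $\mu_t$ we compare only models in which it is finite. *Under every schedule* means for all $\tau$, all $\mathcal T$ and all $t\in\mathcal T$.

A homeomorphism $g$ of $\mathbb R^d$ is *increasing triangular* if, for each $j$, its $j$th component depends only on $(z_1,\dots,z_j)$ and is strictly increasing in $z_j$. These maps form a group. For an invertible matrix $L$, call $g$ *$L$-triangular* if $L\circ g\circ L^{-1}$ is increasing triangular.

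Define the g-formula distribution of the baseline outcome and covariates by
$$
dF_t^*(y_0,\bar w_t)=dF(y_0,w_0)\prod_{m=1}^t dF(w_m\mid y_0,\bar w_{m-1},\bar a^*_{m-1}).
$$

**Lemma 1** (Triangular g-formula). *Suppose that Assumptions 1–4 hold, every member of $\mathcal G$ is $L$-triangular, and $t\in\mathcal T$. There is a jointly measurable family of $L$-triangular maps $h_t(\cdot\,;\bar w_t)$ that carries the distribution of $Y_0$ to that of $Y_t$, both conditional on $\bar W_t=\bar w_t$ and $T>t$, for almost every $\bar w_t$. For any such family, $Y_t(\bar a^*)$ has distribution $(h_t)_\#F_t^*$. In particular, when the mean exists,*
$$
\mu_t=\int h_t(y_0;\bar w_t)\,dF_t^*(y_0,\bar w_t). \tag{1}
$$

The proof, in Appendix A, combines the usual g-formula with the known uniqueness of triangular maps. The idea is that $h_t=g_t\circ\dots\circ g_1$, so composition takes the place of a telescoping sum. When the trends are shifts and all visits are recorded, (1) becomes
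$$
E(Y_0)+\sum_{k=1}^t\int E(Y_k-Y_{k-1}\mid\bar W_k=\bar w_k,T>k)\,dF_k^*,
$$
provided the terms are integrable. This is the formula of Renson et al. (2022) if the covariate transitions do not depend on $Y_0$. In that special case they need only a restriction on means, whereas Assumption 4 restricts distributions.

## 4 Characterization of identified trend classes

Fix a nondegenerate normal density $p$ on $\mathbb R^d$. We place two requirements on the trend class.

**Assumption 5** (Additive trends are allowed). $\mathcal G$ contains every shift $y\mapsto y+c$.

**Assumption 6** (Saturation). Let $f_1,\dots,f_m$ be any smooth, compactly supported functions with integral zero, and put $p_\theta=p+\sum_i\theta_if_i$. For all sufficiently small $\theta\in\mathbb R^m$, $\mathcal G$ contains a smooth diffeomorphism carrying $p$ to $p_\theta$, and one carrying $p_\theta$ to $p$.

Assumption 5 says that the model extends the additive one. Assumption 6 is the distributional counterpart of the fact that additive parallel trends permits any change in the mean of the continuing units. It asks for this freedom only along parametric submodels through one distribution. The maps need not depend continuously on $\theta$, and other members of $\mathcal G$ need not be differentiable.

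**Theorem 1** (Identification forces triangularity). *Let $\mathcal G$ be a set of homeomorphisms of $\mathbb R^d$ satisfying Assumptions 5 and 6.*

*(a) The following are equivalent.*

1. *$\mathcal G$ identifies $\mu_t$ under every schedule.*
2. *$\mathcal G$ identifies the distribution of $Y_t(\bar a^*)$ under every schedule.*
3. *There is one invertible matrix $L$ such that every member of $\mathcal G$ is $L$-triangular.*

*The matrix $L$ is then unique up to left multiplication by an invertible lower triangular matrix.*

*(b) Suppose also that every $g\in\mathcal G$ is a smooth diffeomorphism, and that $\mathcal G$ contains the linear map $Dg(y)$ for all $g\in\mathcal G$ and all $y$. Then statement 3 follows even if statement 1 holds only among normal panels. These are the models without covariates in which each cohort's outcomes recorded before discontinuation are jointly normal.*

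For every $L$, the class of all $L$-triangular maps satisfies Assumptions 5 and 6 (Appendix A), so every $L$ occurs. The proof of (a) uses identification only when the continuing units have a normal or a two-point distribution. Part (b) dispenses with the two-point distributions. Its extra condition holds for any class of smooth diffeomorphisms defined by requiring the Jacobian to lie in a fixed set of matrices.

Appendix B contains the proof, which we outline here. Because shifts are allowed, the Jacobians of the smooth, reversible multi-step trends form a matrix group. A density in $d$ variables has of order $\ell^d$ Taylor coefficients up to degree $\ell$, and saturation lets all of them vary. The trends have only of order $\ell^{d-1}$ free coefficients unless the Lie algebra of the matrix group contains many matrices of rank one.

Those matrices make the group act transitively on the nonzero vectors of a minimal invariant subspace, if its dimension is at least two. Some multi-step trend then exchanges two outcome values. Such an exchange cannot be detected in a population divided equally between the two values. The subspace must therefore be a line, and this line supplies the last coordinate in the ordering. Marginalizing over it and repeating produces the others.

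## 5 Extensions

### 5.1 Units of measurement

Linear combinations of outcomes measured in different units may have no meaning. Call $\mathcal G$ *unit-free* if $\Lambda\circ g\circ\Lambda^{-1}\in\mathcal G$ for every $g\in\mathcal G$ and every positive diagonal matrix $\Lambda$.

**Corollary 1.** *Suppose that $\mathcal G$ is unit-free, satisfies Assumptions 5 and 6, and identifies $\mu_t$ under every schedule. Then $L$ can be taken to be a permutation matrix. Hence $\mu_t$ is given by one of $d!$ distinct versions of (1), all of which occur. No such class is invariant under a nontrivial permutation of the outcomes.*

*Proof.* Let $V_j$ be the inverse image under $L$ of the span of the last $j$ coordinate vectors. By Theorem 1, $\mathcal G$ determines these subspaces. Any invertible matrix that conjugates $\mathcal G$ to itself must therefore preserve each $V_j$. A subspace preserved by all positive diagonal matrices is spanned by coordinate vectors, and only the identity permutation preserves a complete chain of such subspaces. Each full triangular class in a coordinate ordering is unit-free, so all orderings occur.

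To see that the formulas differ, take two orderings that place components $i$ and $j$ in opposite order. Let the continuing units move from $N(0,I)$ to the normal distribution that differs from it only by a correlation $\rho\ne0$ between these components. Let the discontinuing units start at $N(e_i,I)$. Their counterfactual mean in component $j$ is $\rho$ if $i$ comes first, and $0$ otherwise. ∎

The last example also shows that two visits cannot in general reveal the ordering.

### 5.2 A single missed visit

Theorem 1 allows arbitrarily long gaps between visits. With a global form of saturation, one missed visit is enough.

**Corollary 2.** *Let $\mathcal G$ satisfy Assumptions 5 and 6. Suppose that $\mathcal G$ maps some nonempty family $\mathcal P$ of distributions with full support into itself, and can carry any member of $\mathcal P$ to any other. If $\mathcal G$ identifies the distribution of $Y_2(\bar a^*)$ under the schedule $\{0,2\}$, then its members are all $L$-triangular for one $L$.*

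The proof is in Appendix B.7.

### 5.3 The role of the assumptions

Saturation cannot be omitted. On $\mathbb R^2=\mathbb C$, the maps $z\mapsto e^{(1+\mathrm i)s}z+c$, with $s\in\mathbb R$ and $c\in\mathbb C$, form a group containing the shifts. A member other than the identity is a nonzero shift, a contraction or an expansion. It therefore preserves no distribution except a point mass at a fixed point. The proof of Lemma 1 then shows that this class is identified under every schedule. Its Jacobians have no common invariant line, so it is not triangular.

The shifts cannot be omitted either. Take $p$ standard normal on $\mathbb C$. Let $\phi(z)=e^{\mathrm i\alpha(|z|)}z$, where $\alpha$ is smooth, equals $\pi/2$ near zero, and vanishes for large arguments. Since $\phi$ preserves $p$, conjugating the increasing triangular maps by $\phi$ gives a saturated and identified class. Its invariant direction is horizontal near the origin and vertical far away, so no linear $L$ makes it triangular.

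Assumptions 5 and 6 may, however, be imposed on any known scale, such as componentwise logarithms of positive outcomes. Theorem 1 then applies on that scale.

## 6 Discussion

An ordering of the outcomes may appear to be a technical convenience of triangular models. Theorem 1 shows that it is unavoidable in any saturated transformation model that includes additive trends and is identified for all distributions and schedules. For unit-free models, it is an ordering of the outcomes themselves. With infections and deaths, an analyst might argue that the transformation of the infection rate does not involve the death rate. Avoiding every such commitment requires giving up one of the stated requirements, for example by tying the assumption to a particular spacing of visits.

The result concerns models in which time acts through a common invertible transformation of the outcome. It does not cover assumptions on distribution regression coefficients (Fernández-Val et al., 2024) or on Fréchet means (Zhou et al., 2025). As in changes-in-changes, Assumption 4 will generally fail if discontinuation responds to transient noise in the outcome.

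We have not determined whether smoothness can be removed from Assumption 6. Nor have we determined whether, without Assumption 5, identified classes must be triangular in nonlinear coordinates. Efficient estimation of (1) is also left for future work.

## Appendix A. Proof of Lemma 1

We first record a standard uniqueness property.

**Lemma 2.** *If $g$ and $g'$ are increasing triangular and $g_\#P=g'_\#P$, then $g=g'$ almost surely under $P$.*

*Proof.* The map $k=g^{-1}\circ g'$ is increasing triangular and preserves $P$. Let $X\sim P$, and suppose that $k_i(X)=X_i$ almost surely for $i<j$. Given $X_1,\dots,X_{j-1}$, the variables $k_j(X)$ and $X_j$ then have the same distribution. For each rational $c$, the events $\{X_j\le c\}$ and $\{k_j(X)\le c\}$ are conditionally nested and have equal conditional probability. They agree almost surely, so $k_j(X)=X_j$ almost surely. Induction on $j$ completes the proof. ∎

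*Proof of Lemma 1.* Put $h_t=g_t\circ\dots\circ g_1$. By Assumption 4, $Y_t(\bar a^*)$ and $h_t\{Y_0;\bar W_t(\bar a^*)\}$ have the same distribution given $\bar W_\tau(\bar a^*)$ and $T$. They therefore have the same marginal distribution. Averaging only over later covariates and over values $T>t$, and using Assumption 1, shows that $h_t$ has the stated transport property.

Let $\Xi=\{Y_0,\bar W_\tau(\bar a^*)\}$. On $\{T\ge k\}$, the variables $\pi_1,\dots,\pi_k$ are functions of $\Xi$, and Assumption 3 gives $\Pr(T>k\mid\Xi,T\ge k)=\pi_k$. With Assumption 2, induction on $k$ gives, for nonnegative $\varphi$,
$$
E\left\{\frac{\varphi(\Xi)\,1(T>k)}{\pi_1\cdots\pi_k}\right\}=E\{\varphi(\Xi)\}.
$$
Take $k=t$ and factorize the observed distribution. This shows that $\{Y_0,\bar W_t(\bar a^*)\}$ has distribution $F_t^*$. It also shows that $F_t^*$ is absolutely continuous with respect to the distribution of $(Y_0,\bar W_t)$ given $T>t$.

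By Lemma 2 in the coordinates $Ly$, any other family with the transport property agrees with $h_t$ almost surely under the latter distribution. It therefore agrees with $h_t$ almost surely under $F_t^*$. ∎

*Saturation of the triangular class.* In any linear coordinates, let $R_q:\mathbb R^d\to(0,1)^d$ be the Rosenblatt transform of a positive density $q$. Its $j$th component is the conditional distribution function of coordinate $j$ given the earlier coordinates. Every marginal of $p_\theta$ is a normal density plus a smooth, compactly supported function that is linear in $\theta$. For small $\theta$, the map
$$
R_{p_\theta}^{-1}\circ R_p \tag{A1}
$$
is therefore an increasing triangular diffeomorphism, jointly smooth in $\theta$ and its argument. It carries $p$ to $p_\theta$, and its inverse carries $p_\theta$ to $p$. By Lemma 2 and continuity, no other increasing triangular map carries $p$ to $p_\theta$.

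## Appendix B. Proof of Theorem 1

In part (a), Lemma 1 shows that statement 3 implies statement 2, which implies statement 1. Sections B.1–B.5 deduce statement 3 from statement 1.

### B.1 Consequences of identification

Let $S$ be the set of finite compositions of members of $\mathcal G$.

**Lemma 3.** *Let $k$ and $k'$ each be a composition of $\tau$ members of $\mathcal G$. Let $P$ and $R$ be distributions with $k_\#P=k'_\#P$ and $R\ll P$. There are two models satisfying Assumptions 1–4, with the same observed distribution under the schedule $\{0,\tau\}$, in which $Y_\tau(\bar a^*)$ has distributions $k_\#(P+R)/2$ and $k'_\#(P+R)/2$.*

*Proof.* Use no covariates, and let $T$ equal $1$ or $\infty$ with probability $1/2$ each. Given $T$, let $Z_0,\dots,Z_\tau$ be independent, with distribution $R$ if $T=1$ and $P$ otherwise. Write $k=g_\tau\circ\dots\circ g_1$ and set $Y_t(\bar a^*)=g_t\circ\dots\circ g_1(Z_t)$. From time 1 on, units with $T=1$ follow a fixed other treatment path and have $Y_t=0$.

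Assumptions 1, 3 and 4 hold by construction, and Assumption 2 holds because $R\ll P$. Among continuing units, $(Y_0,Y_\tau)$ has distribution $P\otimes k_\#P$. The same construction with $k'$ therefore gives the same observed distribution. ∎

Taking $k'$ to be the identity yields two facts.

- **(U1)** A member of $S$ that preserves a nondegenerate normal distribution is the identity.
- **(U2)** No member of $S$ exchanges two distinct points.

For (U1), let $k$ preserve a normal $P$ with covariance $\Sigma$, and take $R=N(m,\Sigma)$. The map $k$ is $R$-integrable by the Cauchy–Schwarz inequality. Identification gives $\int\{k(y)-y\}\,dR(y)=0$ for every $m$. Completeness of the normal location family and continuity give $k(y)=y$ for all $y$. This argument uses only normal panels.

For (U2), if $k$ exchanges $x$ and $y$, take $P$ uniform on $\{x,y\}$ and $R$ concentrated at $x$. The two values of $\mu_\tau$ differ by $(y-x)/2$.

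From here on, identification is used only through (U1) and (U2).

### B.2 The Jacobian group

Let $\Gamma$ be the group of smooth diffeomorphisms $g$ with both $g$ and $g^{-1}$ in $S$. Let $\Gamma_0$ be its subgroup fixing $0$. By (U1), the two maps in Assumption 6 are mutually inverse, so they belong to $\Gamma$. So do the shifts.

For $g\in\Gamma$, the map $g^x(y)=g(x+y)-g(x)$ belongs to $\Gamma_0$ and has Jacobian $Dg(x)$ at $0$. Therefore
$$
H=\{Dg(x):g\in\Gamma,\ x\in\mathbb R^d\}=\{Dg(0):g\in\Gamma_0\}
$$
is a matrix group.

A *smooth family* is a family $k_\theta\in\Gamma_0$, defined for $\theta$ near $0$, such that $k_0$ is the identity and $k_\theta(y)$ is jointly smooth. Let $\mathfrak h$ be the set of derivatives $\partial_\theta Dk_\theta(0)|_{\theta=0}$ of smooth families with a scalar parameter.

Composing and reparametrizing families shows that $\mathfrak h$ is a vector space. Conjugating them by members of $\Gamma_0$ shows that $M\mathfrak hM^{-1}=\mathfrak h$ for $M\in H$. Differentiating this relation along a family shows that $\mathfrak h$ is a Lie algebra. By differentiation, every $H$-invariant subspace is also $\mathfrak h$-invariant. Finally, the family $(g^x)^{-1}\circ g^{x+\theta e_i}$ gives
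$$
Dg(x)^{-1}\,\partial_iDg(x)\in\mathfrak h\qquad\text{for all }g\in\Gamma,\ x\text{ and }i. \tag{B1}
$$

**Lemma 4.** *Let $U$ be an $H$-invariant subspace, and let $x\in U$ be nonzero with $\mathfrak hx=U$. Then the orbit $Hx$ is open in $U$. Under (U2), it does not contain $-x$.*

*Proof.* Choose $X_1,\dots,X_m\in\mathfrak h$ such that the vectors $X_ix$ form a basis of $U$. Composing the corresponding families gives a smooth family $k_\theta$, with $\theta\in\mathbb R^m$. The map $\theta\mapsto Dk_\theta(0)x$ is a local diffeomorphism into $U$ at $0$. Hence $Hx$ is open.

Suppose that $Dg(0)x=-x$ for some $g\in\Gamma_0$. Define
$$
F(\epsilon,\theta)=x+\int_0^1D(g\circ k_\theta)(s\epsilon x)\,x\,ds.
$$
This function is smooth, and it takes values in $U$ because the Jacobians lie in $H$. Also $F(0,0)=0$, and $\partial_\theta F(0,0)$ is an isomorphism onto $U$.

By the implicit function theorem, $F(\epsilon,\theta)=0$ for some $\epsilon\ne0$ and some $\theta$. This says that $g\circ k_\theta(\epsilon x)=-\epsilon x$. The map $y\mapsto g\circ k_\theta(y)+\epsilon x$ then exchanges $0$ and $\epsilon x$, contrary to (U2). ∎

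### B.3 Saturation produces matrices of rank one

For a vector $v$ and a linear form $\xi$, write $v\otimes\xi$ for the map $x\mapsto\xi(x)v$. The link between such maps and the number of free Taylor coefficients is classical in the theory of $G$-structures (Singer and Sternberg, 1965; Kobayashi, 1972). We prove the version needed here.

**Lemma 5.** *Let $V\ne\mathbb R^d$ be an $H$-invariant subspace, and let $\tilde{\mathfrak h}$ be the Lie algebra induced by $\mathfrak h$ on $\mathbb R^d/V$. For every nonzero linear form $\xi$ on $\mathbb R^d/V$, there is $v\ne0$ with $v\otimes\xi\in\tilde{\mathfrak h}$.*

*Proof.* Suppose that the conclusion fails for $\xi$. Choose linear coordinates $z_1,\dots,z_n$ on the quotient with $\xi=z_n$. For $g\in\Gamma$, the Jacobians of $g$ and $g^{-1}$ preserve $V$. So $g$ induces a smooth diffeomorphism $\tilde g$ of the quotient, and $\tilde g$ satisfies (B1) with $\tilde{\mathfrak h}$ in place of $\mathfrak h$.

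Fix $\ell\ge1$. Let $\mathcal Z$ be the set of polynomial maps $\phi:\mathbb R^n\to\mathbb R^n$ of degree at most $\ell+1$ such that:

- $\phi(0)=0$ and $D\phi(0)$ is invertible;
- for each $i$, the Taylor coefficients at $0$ of $(D\phi)^{-1}\partial_iD\phi$, up to degree $\ell-1$, belong to $\tilde{\mathfrak h}$.

This set is semialgebraic. It contains the Taylor polynomial of $\tilde g-\tilde g(0)$ for every $g\in\Gamma$.

*Step 1: an element of $\mathcal Z$ is determined by $D\phi(0)$ and its restriction to $\{z_n=0\}$.* Suppose that two distinct elements share these data. Let $\delta$ be the lowest nonzero homogeneous part of their difference, and let $r\ge2$ be its degree. Put $u=D\phi(0)^{-1}\delta$. The terms of degree $r-2$ in $(D\phi)^{-1}\partial_iDu$ and $\partial_iDu$ differ only by the constant factor $D\phi(0)^{-1}$, and the two inverse Jacobians agree through degree $r-2$. Thus the terms of degree $r-2$ in $(D\phi)^{-1}\partial_iD\phi$ differ between the two elements by $\partial_iDu$. Hence
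$$
\partial^\alpha Du\in\tilde{\mathfrak h}\qquad\text{whenever }|\alpha|=r-1.
$$

The polynomial $u$ vanishes on $\{z_n=0\}$. Among its monomials, choose one with the smallest exponent $m\ge1$ of $z_n$, and write its multi-index as $(\beta,m)$. Take $\alpha=(\beta,m-1)$. By minimality of $m$, the first $n-1$ columns of $\partial^\alpha Du$ vanish. The last column is some $v\ne0$. Thus $v\otimes\xi\in\tilde{\mathfrak h}$, a contradiction.

Injective semialgebraic maps preserve dimension, and a semialgebraic set is a finite union of smooth manifolds of at most its dimension (Bochnak et al., 1998, Sections 2.8–2.9). So $\mathbb R^n\times\mathcal Z$ is a finite union of manifolds of dimension at most
$$
n+n^2+n\binom{\ell+n}{n-1}. \tag{B2}
$$

*Step 2: saturation requires a larger dimension.* Choose $f_1,\dots,f_m$ in Assumption 6 whose marginals on the quotient have Taylor polynomials at $0$ spanning all polynomials of degree at most $\ell$. To do so, multiply each monomial by a cutoff equal to one near $0$, correct its integral with a bump away from $0$, and multiply by a smooth, compactly supported density along $V$.

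Write $\tilde p_\theta$ and $\tilde p$ for the marginal densities on the quotient. As $\theta$ varies near $0$, the degree-$\ell$ Taylor polynomials of $\tilde p_\theta$ fill an open set in a space of dimension
$$
\binom{\ell+n}{n}=\frac{\ell+1}{n}\binom{\ell+n}{n-1}. \tag{B3}
$$

For each such $\theta$, some $g\in\Gamma$ carries $p_\theta$ to $p$. It follows that
$$
\tilde p_\theta(z)=\tilde p\{\tilde g(z)\}\,|\det D\tilde g(z)|.
$$
The Taylor polynomial of the right side is a fixed smooth function of $\tilde g(0)$ and the element of $\mathcal Z$ belonging to $g$. Thus a smooth image of $\mathbb R^n\times\mathcal Z$ contains an open set of dimension (B3). For large $\ell$, (B3) exceeds (B2), so that image has measure zero. This is a contradiction. ∎

### B.4 Construction of the ordering

We construct $H$-invariant subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_d$, with $V_j=\operatorname{span}(b_1,\dots,b_j)$ of dimension $j$, such that $\mathfrak h$ contains
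$$
\mathfrak b_j=\operatorname{span}\{b_i\otimes\xi:\ i\le j,\ \xi\text{ vanishes on }V_{i-1}\}.
$$
Equivalently, $\mathfrak b_j$ consists of the linear maps with range in $V_j$ that preserve $V_1,\dots,V_j$. For $j\ge1$ and $x\notin V_{j-1}$, we have $\mathfrak b_jx=V_j$.

Suppose that the construction has reached some $j<d$, starting from $j=0$. Work on $\mathbb R^d/V_j$, and let $N$ be a minimal nonzero $H$-invariant subspace of this quotient. For each linear form $\xi$ on the quotient, put
$$
E_\xi=\{v:v\otimes\xi\in\tilde{\mathfrak h}\}.
$$
By Lemma 5, $E_\xi\ne\{0\}$. If $\xi$ does not vanish on $N$, then $E_\xi\subseteq N$, because $\tilde{\mathfrak h}$ preserves $N$.

Let $\Omega$ be the set of forms $\xi$ that do not vanish on $N$ and for which $\dim E_\xi$ is smallest. The space $E_\xi$ is the kernel of a matrix that depends linearly on $\xi$. Hence $\Omega$ is open and dense, and $E_\xi$ varies continuously on $\Omega$.

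For $M\in H$, acting on the quotient, we have $ME_\xi=E_{\xi\circ M^{-1}}$. The span of the $E_\xi$ over $\xi\in\Omega$ is therefore a nonzero $H$-invariant subspace of $N$, and so equals $N$. Now fix a nonzero $w\in N$. The forms with $\xi(w)\ne0$ are dense in $\Omega$, so by continuity their spaces $E_\xi$ also span $N$. Since $(v\otimes\xi)w=\xi(w)v$, we obtain
$$
\tilde{\mathfrak h}w=N\qquad\text{for every nonzero }w\in N. \tag{B4}
$$

*The case $\dim N\ge2$ is impossible.* Let $U$ be the inverse image of $N$ in $\mathbb R^d$, and let $x\in U\setminus V_j$. The space $\mathfrak hx$ contains $\mathfrak b_jx=V_j$ and projects onto $N$ by (B4). So $\mathfrak hx=U$. By Lemma 4, all $H$-orbits in $U\setminus V_j$ are open. If $\dim N\ge2$, this set is connected and is therefore one orbit. That orbit contains both $x$ and $-x$, contradicting Lemma 4.

*The case $\dim N=1$ extends the construction.* Choose $b_{j+1}$ whose class spans $N$, and put $V_{j+1}=U$. We have $E_\xi=N$ for $\xi\in\Omega$, and these forms span the dual of the quotient. So for every form $\xi$ vanishing on $V_j$, some $X\in\mathfrak h$ induces the same map on the quotient as $b_{j+1}\otimes\xi$. The difference $X-b_{j+1}\otimes\xi$ has range in $V_j$ and preserves $V_1,\dots,V_j$, so it lies in $\mathfrak b_j$. Thus $\mathfrak b_{j+1}\subseteq\mathfrak h$, which completes the induction.

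For $x\in V_j\setminus V_{j-1}$ we now have $\mathfrak hx=V_j$. By Lemma 4, the two half-spaces that make up $V_j\setminus V_{j-1}$ are distinct $H$-orbits. Every member of $H$ therefore acts on $V_j/V_{j-1}$ by a positive number.

Let $z=Ly$ be the coordinates in the basis $b_d,\dots,b_1$. In these coordinates all matrices in $H$ are lower triangular with positive diagonal. Hence every member of $\Gamma$ is increasing triangular.

### B.5 From $\Gamma$ to the whole trend class

Work in the coordinates $z$. Put $C_j=\{z:z_1=\dots=z_{j-1}=0\}$, and let $C_j^+$ and $C_j^-$ be its parts with $z_j>0$ and $z_j<0$. The group $\Gamma_0$ preserves each of these sets. We first show that it acts transitively on $C_j^+$ and on $C_j^-$.

Fix $x\in C_j$ with $x_j\ne0$, and fix $i\ge j$. Choose a smooth, compactly supported function $a$ on $\mathbb R^i$ with $a(0)=0$ and $a(x_1,\dots,x_i)=1$. Let $p^{(i)}$ be the density of the first $i$ coordinates under $p$. Let $\chi$ be a smooth, compactly supported density in the remaining coordinates, with $\chi=1$ if $i=d$. Set
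$$
f=-\partial_i\{a\,p^{(i)}\}\,\chi.
$$

For small $\theta$, some $k_\theta\in\Gamma$ carries $p$ to $p+\theta f$. It is increasing triangular, so it equals (A1) and is smooth in $\theta$. Its first $i-1$ components are those of the identity, because that marginal is unchanged. Its $i$th component $\kappa$ solves
$$
\int_{-\infty}^{\kappa}p^{(i)}(z_{<i},u)\,du-\theta\,\{a\,p^{(i)}\}(z_{<i},\kappa)=\int_{-\infty}^{z_i}p^{(i)}(z_{<i},u)\,du,
$$
so $\partial_\theta\kappa=a(z_1,\dots,z_i)$ at $\theta=0$.

The derivative of $k_\theta(x)-k_\theta(0)$ at $\theta=0$ therefore has its first $i-1$ entries equal to zero and its $i$th entry equal to one. For $i=j,\dots,d$, these vectors form a basis of $C_j$. Composing the maps $k_\theta-k_\theta(0)\in\Gamma_0$ shows that the orbit of $x$ is open in $C_j$. Since $C_j^+$ and $C_j^-$ are connected, each is one orbit.

Now let $g$ be any member of $S$. We claim that
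$$
x-y\in C_j^+\quad\Longrightarrow\quad g(x)-g(y)\notin C_j^-. \tag{B5}
$$
Otherwise some $k\in\Gamma_0$ maps $g(x)-g(y)$ to $y-x$. The map $z\mapsto x+k\{g(z)-g(y)\}$ then belongs to $S$ and exchanges $x$ and $y$, contrary to (U2).

Suppose inductively that the first $j-1$ components of $g$ have the increasing triangular form. They form an injective function of $(z_1,\dots,z_{j-1})$. Since $g$ is a homeomorphism of $\mathbb R^d$, it maps each translate of $C_j$ homeomorphically onto a translate of $C_j$.

On such a translate, (B5) says that $x_j>y_j$ implies $g_j(x)\ge g_j(y)$, where $g_j$ here denotes the $j$th component. By continuity, $g_j$ is a nondecreasing function of $z_j$ alone on that translate. It cannot be constant on an interval, because the restricted map is open. This completes the induction and proves statement 3.

For uniqueness, any other matrix that makes $\mathcal G$ triangular also makes $\Gamma$ triangular. Its chain of subspaces is therefore invariant under $H$, and hence under $\mathfrak b_d$. Since $\mathfrak b_dx=V_j$ for $x\in V_j\setminus V_{j-1}$, the only $\mathfrak b_d$-invariant subspaces are the $V_j$. The two chains coincide, so the two matrices differ by a lower triangular factor on the left. This proves part (a). ∎

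### B.6 Proof of part (b)

Now only (U1) is available. By the chain rule and the added hypothesis, $S$ contains every member of $H$ as a linear map. We use the following fact (Rossmann, 2002, Section 2.2): if $X$ is the velocity at the identity of a $C^1$ curve in any subgroup of $GL(d,\mathbb R)$, then $\exp X$ belongs to that subgroup. Thus $\exp(\mathfrak h)\subseteq H$.

The construction of the $V_j$ in B.4 used (U2) only to exclude $\dim N\ge2$. In that case, (B4) shows that $\mathfrak h$ acts irreducibly on $N$, and some element acts on $N$ with rank one.

Suppose that $\mathfrak h$ were solvable. By the theorems of Lie and Engel, $[\mathfrak h,\mathfrak h]$ would annihilate a nonzero subspace of $N$. The largest such subspace is $\mathfrak h$-invariant, so it would equal $N$, and the action on $N$ would be commutative. The kernel of the element of rank one would then be a proper nonzero invariant subspace. This is impossible, so $\mathfrak h$ is not solvable.

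By the Levi decomposition and the structure theory of real semisimple Lie algebras, $\mathfrak h$ contains a copy of $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{so}(3)$. In either case a rotation generator gives a nonzero $X\in\mathfrak h$ with $\exp(2\pi X)=I$. The compact group $\{\exp(sX):s\in\mathbb R\}\subseteq S$ preserves an inner product, and hence a nondegenerate normal distribution. This contradicts (U1). So the construction goes through, and $\mathfrak b_d\subseteq\mathfrak h$.

It follows that $H$ contains the group $B$ generated by $\exp(\mathfrak b_d)$. In the basis $b_1,\dots,b_d$, this is the group of upper triangular matrices with positive diagonal. Let $M$ be a Jacobian of a member of $\mathcal G$. In the same basis, write its QR decomposition as $M=KM'$, with $K$ orthogonal and $M'\in B$. Then $K=M(M')^{-1}$ belongs to $S$ and preserves a normal distribution. By (U1), $K=I$. Thus every such Jacobian lies in $B$, which proves statement 3. ∎

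### B.7 Proof of Corollary 2

Let $g,g'\in\mathcal G$ and $P\in\mathcal P$. Some $g''\in\mathcal G$ carries $P$ to $(g'\circ g)_\#P$. Apply Lemma 3 with $\tau=2$, $k=g'\circ g$ and $k'=g''\circ\mathrm{id}$. Identification gives $k_\#R=k'_\#R$ for every $R\ll P$. Taking $R$ to be $P$ conditioned on small balls, continuity and full support give $k=k'$.

Thus $\mathcal G$ is closed under composition, and $S=\mathcal G$. Every member of $S$ is a composition of two members of $\mathcal G$, one of them the identity. So (U1) and (U2) follow from the schedule $\{0,2\}$ alone, and Sections B.2–B.5 apply. ∎
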